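# On the Expressivity of Feedforward Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward spiking network has no recurrent synapses, but each of its neurons carries a membrane potential from one step to the next. A basic question is how far this implicit recurrence can replace recurrent synapses on sequences of unbounded length.

We answer the question for finite-state tasks. The regular functions implemented by feedforward networks of leaky integrate-and-fire neurons are exactly the *solvable* ones. The impossibility result allows arbitrary width, exact real arithmetic, and hard or soft reset, and it assumes no margin. We also show that a group of derived length ℓ requires ℓ layers, and that a single feedback synapse yields all regular functions. For leaky event-driven networks, we determine all representable functions that depend only on the order of the input spikes. The proofs bound the expressivity of a network by the groups that one neuron can implement. We make spiking dynamics continuous by passing to a compact space of spike counts, and show that these groups are abelian.

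## Introduction

Spiking neural networks (SNNs) are the standard learning model for neuromorphic hardware. They have two sources of memory. *Explicit* recurrence comes from cycles of synapses, and *implicit* recurrence comes from the state of each neuron (Zenke and Vogels 2021). Feedforward SNNs have only the second kind. This is attractive in practice, because each layer can then be evaluated in parallel over time (Yang 2026).

What is lost by removing recurrent synapses? The question has been studied empirically (Zenke and Vogels 2021; Bouanane et al. 2023). Recurrent networks of leaky integrate-and-fire (LIF) neurons implement every finite automaton (Senge 2026). For feedforward networks, the strongest representation results we know are due to Hundrieser et al. (2025). They cover functions with finite memory, and single-input periodic functions whose period is a power of four. To our knowledge, it has remained open which automata feedforward SNNs implement, and even whether they implement all of them.

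We take our method from Knorozova and Ronca (2024), who studied acyclic networks of sign and tanh neurons. They map a network onto an automaton by a continuous homomorphism, ask which semigroups and groups a single neuron can implement, and obtain matching constructions from Krohn–Rhodes theory. Two obstacles arise for spiking neurons. Their dynamics are discontinuous. They also keep firing under constant input, whereas the impossibility argument for tanh neurons rests on convergence.

**Our contribution.** We prove the following results.

- For every leak factor β ∈ (0,1], feedforward LIF networks implement all solvable regular functions, in real time and with a positive margin.
- They implement no other regular function. In particular, they cannot track a permutation of five objects.
- The least depth needed to track a group of derived length ℓ lies between ℓ and 6ℓ+2. Hence no fixed depth suffices, whatever the width.
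- One feedback synapse suffices for all regular functions.
- In the leaky event-driven model of Hundrieser et al., a timing-independent function is representable if and only if it is regular and all its groups are 2-groups.

Complete proofs are in the appendix.

## Part I: Background

### Spiking Neurons and Networks

A *unit* has a finite input alphabet $C$ and an arbitrary set of states. On input $c$ in state $x$, it emits a bit and moves to a state $x\cdot c$. Emitting 1 is called *spiking*.

An *integrate-and-fire neuron* is a unit whose state is a real *potential*. Each input $c$ has a nondecreasing 1-Lipschitz map $g_c:\mathbb R\to\mathbb R$. The neuron computes $z=g_c(x)$ and spikes if $z>1$. Without a spike, the next state is $z$. After a spike it is $0$ (*hard reset*), or $z-r$ for a fixed $r\ge0$ (*soft reset*). Outside the event-driven section, all results also hold with the firing rule $z\ge1$.

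A *LIF neuron* has
$$g_c(x)=\beta x+v(c),$$
where $\beta\in[0,1]$ is the *leak factor* and the *current* $v(c)$ is an affine function of the input vector. A *rectified* LIF neuron has $g_c(x)=\max(0,\beta x+v(c))$. The general definition also covers input-dependent leaks and, with $r=0$, neurons without reset. A *delay unit* stores a Boolean function of its input and emits it one step later.

A *feedforward network* of depth $L$ has finitely many units in layers $1,\dots,L$, each with an initial state. At every step the layers are updated in order. A unit receives the external input vector and the current spikes of all lower layers.

Let $\Sigma$ and $\Gamma$ be finite alphabets. Each letter of $\Sigma$ is presented as a fixed nonempty finite sequence of input vectors. A *readout* then returns a letter of $\Gamma$. It may be any function of the input letter and of all spikes emitted during its presentation. In this way the network *implements* a function $F:\Sigma^+\to\Gamma$. It works in *real time* if each letter is presented as a single one-hot vector. It has *margin* $\mu$ if $|z-1|\ge\mu$ for every neuron, at every step, on every input string.

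A readout that selects the largest of several leaky integrators with a common leak fits this definition with one more layer. Each pairwise comparison is a neuron without reset.

### Automata and Classes of Functions

The *canonical automaton* of $F$ has as states the functions $w\mapsto F(uw)$, for $u\in\Sigma^*$. The function $F$ is *regular* if this set $Q$ is finite. Each string $w$ induces a map $\delta_w:Q\to Q$, and these maps form the *transition monoid*. The *groups of $F$* are the subsemigroups of this monoid that are groups. A language is identified with its indicator function.

For a group $G$, let $G^{(0)}=G$ and $G^{(i+1)}=[G^{(i)},G^{(i)}]$. The group is *solvable* if some $G^{(\ell)}$ is trivial, and the least such $\ell$ is its *derived length*. A regular function is *solvable* if all its groups are solvable. It is *dyadic* if all its groups have order a power of two.

To *track* a finite group $G$ is to implement $F_G:G^+\to G$, which returns the product of its input letters. The transition monoid of $F_G$ is isomorphic to $G$.

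### Cascade Decomposition

A *cascade* is a sequence of finite-state components. The operation applied to a component at time $t$ depends on the letter at time $t$ and on the states of the earlier components at time $t-1$. A *flip-flop* holds a bit, which it can keep or overwrite. A *group component* holds a group element, which it multiplies by another.

**Theorem 1** (Krohn and Rhodes 1965; see Ginzburg 1968). *For every finite automaton there is a cascade of flip-flops and group components whose state, after any input string, determines the state of the automaton. Each group used is simple and is a quotient of a group in the automaton's transition monoid.*

An *$n$-counter* has states $\mathbb Z_n$ and operations "add $k$" and "set to $k$", for $k\in\mathbb Z_n$. These operations are closed under composition. Solvable simple groups are cyclic, so every solvable regular function is implemented by a cascade of counters.

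## Part II: Our Framework

### Completion of a Spiking Network

To remove the discontinuity at the threshold, we replace each state by the spike counts it will produce.

**Definition 1.** A *count function* over $C$ is a map $\varphi:C^*\to\mathbb N$ with $\varphi(\varepsilon)=0$ and $\varphi(wc)-\varphi(w)\in\{0,1\}$ for all $w\in C^*$ and $c\in C$. On input $c$ it emits $\varphi(c)$, and strings act on it by
$$(\varphi\cdot w)(w')=\varphi(ww')-\varphi(w).$$
For a state $x$ of a unit, let $\varphi_x(w)$ be the number of spikes emitted on $w$ from $x$. The *completion* of the unit is the closure of the set of all $\varphi_x$ under pointwise convergence.

The completion is compact, and each map $\varphi\mapsto\varphi\cdot w$ is continuous. Since $\varphi_x\cdot w=\varphi_{x\cdot w}$, the completion is itself a unit. Completing every unit of a network leaves its spikes unchanged. This gives a counterpart of the homomorphism principle of Knorozova and Ronca.

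**Proposition 1.** *Suppose a feedforward network implements a regular function with canonical state set $Q$. Then the completed network has a compact invariant set of states $Z$, on which every string $w$ acts by a continuous map $T_w$. Moreover, there is a continuous surjection $\psi:Z\to Q$ with $\psi\circ T_w=\delta_w\circ\psi$.*

### Abstract Neurons

The *spike train* of $\varphi$ on $w$ is the sequence of its increments along $w$. We compare count functions in three ways.

**Definition 2.** Let $\varphi$ and $\chi$ be count functions.

- We write $\varphi\sqsubseteq\chi$ if, on every string, the spike train of $\varphi$ is lexicographically at most that of $\chi$.
- They *interleave* if any two values of $\chi-\varphi$ differ by at most one.
- We write $\varphi\trianglelefteq\chi$ if $\varphi\sqsubseteq\chi$ and, for every $w$, either $\varphi\cdot w\sqsubseteq\chi\cdot w$ or $\varphi\cdot w$ and $\chi\cdot w$ interleave.

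A unit is a *phase unit* if $\varphi_x\trianglelefteq\varphi_y$ or $\varphi_y\trianglelefteq\varphi_x$ for all states $x,y$.

Informally, of two copies of a phase unit under the same input, one is ahead. It can lose its lead only once the two copies are bound to take turns in firing.

All three relations are topologically closed. So any two elements of the completion of a phase unit are related by $\trianglelefteq$ in one of the two orders. The relation $\sqsubseteq$ is a partial order, and the action of strings preserves interleaving.

**Proposition 2.** *Integrate-and-fire neurons and delay units are phase units.*

### Groups of a Single Neuron

A completion may be infinite, so we must consider limits of transformations as well.

**Lemma 1.** *Let $Y$ be a compact subset of the completion of a phase unit. Let $S$ be a semigroup of maps $Y\to Y$ that is compact under pointwise convergence. Suppose each element of $S$ is a pointwise limit of a net of maps $\varphi\mapsto\varphi\cdot w$. Let $u\in S$ be an idempotent such that $H=uSu$ is a group. Then $[H,H]$ fixes every point of $u(Y)$.*

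The proof first shows that any two points in an orbit of $H$ interleave. Adding integer constants to these count functions then unrolls the orbit into a totally ordered set. Compactness forces the lifted group to be Archimedean, and hence abelian.

## Part III: Expressivity Results

### Implementation of Counters

Fix $\beta\in(0,1]$. All neurons constructed in this section are LIF neurons with leak factor $\beta$, hard reset and initial potential 0. Their currents are nonnegative, so rectification makes no difference.

A *signal* is a function of the input prefix that takes finitely many values. It is *available at depth $D$* if it is determined by the current letter and the current spikes of layers at most $D$.

**Lemma 2.**

*(a) A real-valued signal available at depth $D$ can be supplied as the current of a neuron in layer $D+2$.*

*(b) For every $K$, the time $t \bmod K$ can be made available at depth 2.*

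*(c) If a signal is available at depth $D\ge2$, then any fixed number of its most recent values can be made available at depth $D+2$. Values before time 1 take a prescribed default.*

Unbounded memory is harder. The potential leaks, it can be observed only through a spike, and the spike erases it. There is no feedback path along which to restore it. We therefore store a counter in the *phase* of a periodically firing neuron. A small inhibition postpones the next spike by exactly one step, whatever the phase. So the lower layers can update the counter without knowing its value.

**Lemma 3.** *If the operation applied to an $n$-counter at time $t$ is available at depth $D\ge2$, then its state at time $t-1$ can be made available at depth $D+6$.*

### Expressivity of Feedforward SNNs

Theorem 1 and Lemma 3 give the positive result.

**Theorem 2.** *For every $\beta\in(0,1]$, every solvable regular function is implemented, in real time and with a positive margin, by a feedforward network of hard-reset LIF neurons with leak factor $\beta$.*

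For the negative result, we lift a group of the automaton to the completed network and hold the layers fixed one at a time. By Lemma 1, each layer costs at most one step of the derived series.

**Theorem 3.** *If a feedforward network of phase units has depth $L$ and implements a regular function $F$, then every group of $F$ is solvable with derived length at most $L$.*

Theorem 3 needs no assumption on precision, margin or boundedness of potentials. It allows each neuron its own leak and reset, and any fixed number of time steps per letter. Together with Proposition 2 and Theorem 2, it gives the characterisation.

**Theorem 4.** *A regular function is implemented by a feedforward LIF network if and only if it is solvable.*

The same results determine the depth needed for a group, up to a constant factor.

**Theorem 5.** *Let $G$ be a finite group of derived length $\ell$. The least depth of a feedforward LIF network that tracks $G$ lies between $\ell$ and $6\ell+2$.*

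For example, two layers cannot track $S_4$, twenty layers can, and no number of layers can track $S_5$. Finite groups of every derived length exist, so the depth hierarchy is infinite.

Many SNNs also filter their synaptic inputs. Given a margin, this does not enlarge the class.

**Proposition 3.** *Consider a feedforward LIF network with all leak factors below 1, in which each synapse convolves its input with an absolutely summable causal kernel. If the network implements a regular function with a positive margin, then that function is solvable.*

## Necessary Conditions for Solvability

Acyclicity cannot be relaxed, even by one connection. A *feedback synapse* delivers the previous step's spike of a neuron to a neuron in a lower layer.

**Theorem 6.** *For every $\beta\in(0,1]$, every regular function is implemented in real time by a hard-reset LIF network with leak factor $\beta$ that is feedforward except for one feedback synapse.*

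Thus the least number of feedback synapses needed for a regular function is zero if the function is solvable, and one otherwise.

## Expressivity of Event-Driven SNNs

In the model of Hundrieser et al. (2025), $d$ input channels spike at real times. Let $t_1<t_2<\cdots$ be the times at which some channel spikes. Let $\sigma_i\in\Sigma=\{0,1\}^d\setminus\{0\}$ record which channels spike at $t_i$.

All neurons are rectified, with hard reset, firing rule $z>1$, no bias and initial potential 0. They are updated at time $t_i$ with leak factor $\exp(-(t_i-t_{i-1})/\tau)$, where $\tau\in(0,\infty]$ is the memory coefficient. Synapses join consecutive layers, and the output is the spike vector of the last layer.

Such a network *represents* $F:\Sigma^+\to\{0,1\}^k$ if its output at $t_i$ is $F(\sigma_1\dots\sigma_i)$ for every choice of the times. These maps on spike trains are the ones Hundrieser et al. call input-dominated and causal with the monotone scaling property.

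**Theorem 7.**

*(a) For $0<\tau<\infty$, a function is representable if and only if it is regular and dyadic.*

*(b) For $\tau=\infty$, a regular function is representable if and only if it is solvable.*

In part (a), regularity is a conclusion. As an example, a leaky network can forward every $m$-th input spike, for all timings, exactly when $m$ is a power of two. So the restriction on periods in Theorem 3.3 of Hundrieser et al. is inherent in their model: the least period must divide a power of four.

## Related Work

The analysis of an acyclic network through continuous homomorphisms and the algebra of a single neuron is due to Knorozova and Ronca (2024). They do not consider spiking neurons. Shakerinava et al. (2026) relate the depth of diagonal state-space models to abelian series of groups, and Nowak et al. (2026) analyse recurrent models through wreath products. Those results concern finite-precision arithmetic, whereas Theorem 3 deals with infinite state spaces and discontinuous maps.

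Simulating automata by recurrent threshold networks is classical (Minsky 1967). Senge (2026) gives an explicit version for recurrent LIF networks, and Nguyen et al. (2026) prove an approximation theorem for recurrent SNNs on sequences. For feedforward SNNs, Nguyen et al. (2025) study static inputs over a fixed number of steps.

The closest work is that of Hundrieser et al. (2025). Besides the representation results described above, they prove size bounds and show that one hidden layer is insufficient. Our proof of Theorem 7 borrows their use of integer weights to make a neuron insensitive to timing. Ramaswamy and Banerjee (2014) observe that the firing phase can depend on arbitrarily old inputs. They exclude that regime and show that depth two suffices for their abstract neurons. Theorems 2 and 5 describe LIF neurons in the regime they exclude.

The link between a driven integrate-and-fire neuron and monotone circle maps is classical (Keener et al. 1981; Brette 2004). Yang (2026) proves that soft-reset spike counts are monotone in the initial potential. Proposition 2 is a comparison principle of the same kind. Enveloping semigroups are due to Ellis (1969), and Glasner and Megrelishvili (2018) study them for circularly ordered systems. Lifting a circle action and applying Hölder's theorem is a standard technique (Ghys 2001).

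## Conclusions and Future Work

For finite-state tasks, the membrane potentials of LIF neurons can replace recurrent synapses exactly when the task is solvable. For a group, the depth this requires is proportional to the derived length.

Our constructions do not optimise width, and we make no claim about training. The negative results cover both resets, while the constructions use hard reset. We leave open the exact class for networks of soft-reset neurons alone, for adaptive or resonating neurons, and for synaptic filters without a margin.

# Appendix

## Algebraic Preliminaries

We use three classical facts. Products of maps denote composition, and spaces of maps carry the topology of pointwise convergence.

**(F1)** Let $Z$ be a compact Hausdorff space. The closure in $Z^Z$ of a semigroup of continuous maps is a compact semigroup, in which $p\mapsto pp'$ is continuous for each $p'$ (Ellis 1969; Hindman and Strauss 2012, Ch. 2).

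**(F2)** Every nonempty compact Hausdorff semigroup $S$ with this continuity property has an idempotent $u$ such that $uSu$ is a group with identity $u$ (Hindman and Strauss 2012, Chs. 1–2).

**(F3)** (Hölder's theorem; see Ghys 2001.) Suppose a group has a total order that is invariant under left and right multiplication. Suppose that, for all $\gamma>1$ and all $\gamma'$, some power $\gamma^n$ exceeds $\gamma'$. Then the group is abelian.

## Proofs for Part II

### Proof of Proposition 1

The state space of the completed network is a finite product of compact spaces. Consider one time step. A unit in state $\varphi$ with input $c$ emits $\varphi(c)$. By induction over the layers, all spikes and all inputs of units are locally constant functions of the network state. Since $\varphi\mapsto\varphi\cdot c$ is continuous, the step is continuous. Hence every $T_w$ is continuous.

Let $F^\xi$ be the function implemented from the completed state $\xi$. For each $w$, the value $F^\xi(w)$ is locally constant in $\xi$. Each $q\in Q$ is a function $\Sigma^+\to\Gamma$, so we may put
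$$Z_q=\{\xi: F^\xi=q\}.$$
These sets are closed and pairwise disjoint. Each is nonempty, since it contains the state reached by any string leading to $q$. Also $T_w(Z_q)\subseteq Z_{\delta_w(q)}$.

Let $Z=\bigcup_qZ_q$, and let $\psi$ equal $q$ on $Z_q$. As $Q$ is finite, $Z$ is compact and $\psi$ is continuous. ∎

### Proof of Proposition 2

For a delay unit, $\varphi_0\sqsubseteq\varphi_1$, and the two states coincide after any nonempty string. So $\varphi_0\trianglelefteq\varphi_1$.

Now consider an integrate-and-fire neuron, and put $r=1$ if its reset is hard. Let $x\le y$ receive the same input $c$. Put $z=g_c(x)$ and $z'=g_c(y)$, so that $0\le z'-z\le y-x$. Let $x',y'$ be the next states. There are two cases.

**(A)** Both spike or neither does. Then $0\le y'-x'\le y-x$.

**(B)** Only $y$ spikes. Then $r-(y-x)\le x'-y'\le r$. Indeed, for soft reset $x'-y'=r-(z'-z)$. For hard reset $x'-y'=z$, and $1-(y-x)\le z'-(y-x)\le z\le1$.

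We draw three consequences.

1. *If $x\le y$ then $\varphi_x\sqsubseteq\varphi_y$.* By (A), the order of the states persists until the first disagreement, and there it is $y$ that spikes.

2. *If $0\le y-x\le r$ then $\varphi_y(w)-\varphi_x(w)\in\{0,1\}$ for all $w$.* We use induction on $|w|$, with $w=cw'$. In case (A) the difference is $\varphi_{y'}(w')-\varphi_{x'}(w')$, and $0\le y'-x'\le r$. In case (B) it is $1-(\varphi_{x'}(w')-\varphi_{y'}(w'))$, and $0\le x'-y'\le r$. The induction hypothesis applies in both cases.

3. *The inequality $a-b\le r$ between two states is preserved by a common input.* If $a\le b$, this follows from (A) and the upper bound in (B). If $0<a-b\le r$, then (A) and (B) show that the next states are at distance at most $r$.

Let $x\le y$ and let $w$ be any string. By 3, either $x\cdot w\le y\cdot w$ or the two states are at distance at most $r$. In the first case their count functions are related by $\sqsubseteq$, by 1. In the second case they interleave, by 2. Hence $\varphi_x\trianglelefteq\varphi_y$. ∎

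### Proof of Lemma 1

The group $H$ acts on $u(Y)$ by permutations, with $u$ acting as the identity. Fix $\varphi_*\in u(Y)$, and let $O=H\varphi_*$ be its orbit. It suffices to show that the permutations induced on $O$ commute.

**Step 1. If $h\in H$, $\varphi\in O$, and the sequence $h^n\varphi$ converges, then $h\varphi=\varphi$.**

Let $p\in S$ be a cluster point of the sequence $(h^n)$. Both $p(\varphi)$ and $p(h\varphi)$ equal $\lim_n h^n\varphi$. So $upu$ takes the same value at $\varphi$ and $h\varphi$. But $upu$ belongs to $H$, so it is injective on $O$.

**Step 2. Any two elements of $O$ interleave.**

Suppose $\varphi,\chi\in O$ do not. We may assume $\varphi\trianglelefteq\chi$, and we write $\chi=h\varphi$ with $h\in H$.

Each $h^n$ is a limit of actions of strings, and the relations of Definition 2 are closed. So either $h^n\varphi\sqsubseteq h^n\chi$, or these two interleave. The second option is impossible: elements of $S$ preserve interleaving, and applying $h^{-n}$ would make $\varphi$ and $\chi$ interleave. Thus
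$$\varphi\sqsubseteq h\varphi\sqsubseteq h^2\varphi\sqsubseteq\cdots.$$
Since $\sqsubseteq$ is closed, every cluster point of this sequence lies above all its terms, and therefore above every other cluster point. By antisymmetry and compactness, the sequence converges. Step 1 gives $\chi=\varphi$, which is a contradiction.

**Step 3. Lifting the action.**

Let $\widetilde O=\{\varphi+k:\varphi\in O,\ k\in\mathbb Z\}$, a set of functions $C^*\to\mathbb Z$. The value at $\varepsilon$ determines $k$, and hence $\varphi$. By Step 2, the difference of two elements of $\widetilde O$ takes values in two consecutive integers. So it cannot take both signs, and the pointwise order on $\widetilde O$ is total.

Let $\widetilde H$ be the group of order-preserving bijections of $\widetilde O$ of the form
$$\varphi+k\ \mapsto\ h\varphi+k+m(\varphi),\qquad h\in H,\quad m:O\to\mathbb Z.$$
We claim that every $h\in H$ occurs in this way. For a string $w$ and a function $f:C^*\to\mathbb Z$, define $(\Lambda_wf)(w')=f(ww')-\varphi_*(w)$. The map $\Lambda_w$ preserves the pointwise order, and
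$$\Lambda_w(\varphi+k)=\varphi\cdot w+k+\bigl(\varphi(w)-\varphi_*(w)\bigr).$$
For $\varphi\in O$, the last term lies in $\{-1,0,1\}$ by Step 2.

Take a net of strings $w_i$ whose actions converge to $h$ on $Y$. Since $\{-1,0,1\}^O$ is compact, we may pass to a subnet along which $\varphi(w_i)-\varphi_*(w_i)$ converges to some $m(\varphi)$ for all $\varphi\in O$. The limit of $\Lambda_{w_i}$ on $\widetilde O$ then has the required form and preserves $\le$. It is a bijection because $h$ permutes $O$. This proves the claim.

**Step 4. The group $\widetilde H$ is abelian.**

Let $\gamma\in\widetilde H$ lie over $h$, and suppose $\gamma f>f$ for some $f=\varphi+k$. The sequence $\gamma^nf=h^n\varphi+k_n$ is increasing, so the integers $k_n$ are nondecreasing.

Suppose they are bounded. Then they are eventually constant, so $h^n\varphi$ is eventually pointwise nondecreasing. It converges, because a count function is at most $|w|$ at $w$. By Step 1, $h\varphi=\varphi$. Then $\gamma f=f+j$ with $j\ge1$, so $k_n=k+nj$, which is a contradiction.

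Hence $k_n\to\infty$. Elements of $O$ differ by at most one everywhere, so $\gamma^nf$ eventually exceeds any given element of $\widetilde O$. Every $f'\in\widetilde O$ satisfies $f'\ge f-j$ for some integer $j$, and then $\gamma^nf'\ge\gamma^nf-j$. So $\gamma^nf'$ also eventually exceeds any given element. In particular, $\gamma f'>f'$.

Applying this to $\gamma$ or $\gamma^{-1}$, every nonidentity element of $\widetilde H$ moves all points up or all points down. Define $\gamma<\gamma'$ if $\gamma f<\gamma'f$ for all $f$. This order is invariant under multiplication on both sides. It is total, by the preceding statement applied to $\gamma^{-1}\gamma'$. It satisfies the hypothesis of (F3), because increasing orbits are unbounded.

So $\widetilde H$ is abelian. By Step 3, the group that $H$ induces on $O$ is a quotient of $\widetilde H$, so it is abelian too. ∎

## Proofs for Part III

### Proof of Lemma 2

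**(a)** Let $b$ be the vector of input bits and spikes that determines the signal, and let $v(b)$ be the signal's value. For each bit pattern $a$, place in layer $D+1$ a neuron whose current is twice the Hamming distance from $b$ to $a$. This current is affine in $b$, and it is either 0 or at least 2. So the potential is 0 after every step, and the neuron's spike $s_a$ is 0 exactly when $b=a$. The required current is $\sum_a v(a)(1-s_a)$, where $v$ is extended arbitrarily to patterns that do not occur.

**(b)** Put $p_i(c)=c(1+\beta+\dots+\beta^{i-1})$, with $p_0(c)=0$. For $j\ge1$, choose $c_j$ with $p_{j-1}(c_j)<1<p_j(c_j)$. From potential 0, the constant current $c_j$ causes a spike exactly every $j$ steps.

Place a master neuron with current $c_K$ in layer 1. For $1\le j<K$, place in layer 2 a neuron with current $c_j+2s$, where $s$ is the master's spike. The master spikes exactly when $K$ divides $t$, and it then resets the others. At any other time, neuron $j$ spikes exactly when $j$ divides $t\bmod K$. The largest such $j$ is $t\bmod K$.

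**(c)** Encode the signal in bits, with the default encoded by zeros. It suffices to delay one bit $b_t$ by $j\ge1$ steps. For each residue $i$ modulo $j+2$, use a neuron with the following current.

| $(t-i)\bmod(j+2)$ | $0$ | $1,\dots,j-1$ | $j$ | $j+1$ |
|---|---|---|---|---|
| current | $b_t/2$ | $0$ | $1-\beta^j/4$ | $2$ |

By (a) and (b), these neurons can be placed in layer $D+2$. The potential is 0 before each step at offset 0. At offset $j$ we have $z=1+\beta^j/4$ if $t>j$ and $b_{t-j}=1$, and $z=1-\beta^j/4$ otherwise. So the neuron currently at offset $j$ emits the delayed bit, and the clock identifies that neuron. ∎

### Proof of Lemma 3

Let $n\ge2$, and let $q_t$ be the counter's state at time $t$. After translating the states we may assume $q_0=0$. For $t\le0$, put $q_t=0$ and let the operation be "add 0".

**Choice of currents.** Let $c_*=1/(1+\beta+\dots+\beta^{n-1})$ and $\eta=\beta^nc_*/2$. Then $p_n(c_*)=1$ and $p_{n+1}(c_*)=1+2\eta$. So for $c$ slightly larger than $c_*$, the numbers $p_i=p_i(c)$ satisfy
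$$p_{n-1}<1<p_n,\qquad p_n-\beta^{n-1}\eta<1<p_{n+1}-\eta. \tag{1}$$
For $0\le j<n$, say that the neuron has *phase* $j$ if its potential is $p_j$. The current $c$ adds one to the phase modulo $n$. It causes a spike exactly when the phase passes from $n-1$ to 0.

**Pauses.** A *pause* is one step with current $c-\eta$ followed by $n$ steps with current $c$. Start a pause in phase $j$. Up to and including the first spike, step $i$ has
$$z=p_{j+i}-\beta^{i-1}\eta.$$
By (1), this is below 1 for $i\le n-j$ and above 1 for $i=n-j+1$. After that spike, $j$ steps remain, and they lead to $p_j$. So a pause lasts $n+1$ steps and preserves every phase.

**Operations.** Each counter operation can be performed on the phase in exactly $n(n+1)$ steps.

- To add $k$, choose $m\in\{0,\dots,n-1\}$ with $m\equiv-k\pmod n$. Apply $m$ pauses and then $(n-m)(n+1)$ steps with current $c$. The phase increases by $(n-m)(n+1)\equiv k$.
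- To set to $k$, where $0\le k<n$, apply current 2 in all but the last $k$ steps, and current $c$ in those.

**Frames.** Let $K=n+n(n+1)$. Frame $i\ge0$ consists of the times $iK+1,\dots,(i+1)K$. In its first $n$ steps the neuron receives current $c$. From phase $j$ it spikes exactly at step $n-j$ and returns to phase $j$. In the remaining steps it performs the composite of the counter operations of frame $i-1$. By induction, its phase at the start of frame $i$ is $q_{(i-1)K}$.

The current depends only on $t\bmod K$ and the last $2K$ operations. By Lemma 2, these are available at depth $D+2$, so the neuron can be placed in layer $D+4$. Its last $2K$ outputs are then available at depth $D+6$.

**Decoding.** Let $t$ lie in frame $i$. If $i\ge1$, the spike in the first $n$ steps of frame $i-1$ reveals $q_{(i-2)K}$. If $i=0$, no such spike is recorded, and $q_{(i-2)K}=0$. The operations at times $(i-2)K+1,\dots,t-1$ are among the last $3K$, which Lemma 2 makes available at depth $D+2$. Together with the clock, these data determine $q_{t-1}$. ∎

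### Proof of Theorem 2

By Theorem 1, a cascade of counters determines the state of the canonical automaton. The operation of each counter depends on the current letter and the previous states of the earlier counters. Applying Lemma 3 to the counters in order makes all their states at time $t-1$ available. These states and the current letter determine the output.

In every neuron used in Lemmas 2 and 3, the value $z$ ranges over a finite set that does not contain 1. So the margin is positive. ∎

### Proof of Theorem 3

Take $Z$, $T_w$ and $\psi$ from Proposition 1. Let $E$ be the closure of $\{T_w: w\in\Sigma^*\}$ in $Z^Z$. By (F1), it is a compact semigroup.

Let $M$ be the transition monoid of $F$. Given $p\in E$, choose a net $T_{w_i}\to p$. Since $M$ is finite, we may assume that $\delta_{w_i}$ is a constant, which we call $\pi(p)$. Continuity of $\psi$ gives
$$\psi\circ p=\pi(p)\circ\psi. \tag{2}$$
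As $\psi$ is onto, (2) determines $\pi(p)$. It also shows that $\pi:E\to M$ is a continuous surjective homomorphism.

Acyclicity gives the following property for every $T_w$. By taking limits, it holds for every $p\in E$.

**(T)** If two states agree on all layers below a unit, and on that unit, then their images under $p$ agree on that unit.

Let $G\subseteq M$ be a group with identity $e$, and fix $q\in e(Q)$. For $\ell=0,\dots,L$ we construct a state $\xi_\ell\in Z$ and a closed subsemigroup $S_\ell\subseteq\pi^{-1}(G)$ such that:

1. $\psi(\xi_\ell)=q$;
2. $p(\xi_\ell)$ agrees with $\xi_\ell$ on layers $1,\dots,\ell$, for all $p\in S_\ell$;
3. $\pi(S_\ell)\supseteq G^{(\ell)}$.

For $\ell=0$, take $S_0=\pi^{-1}(G)$ and any $\xi_0\in\psi^{-1}(q)$.

For $\ell\ge1$, write $S=S_{\ell-1}$. By (F2), choose an idempotent $u\in S$ such that $H=uSu$ is a group. The element $\pi(u)$ is an idempotent of $G$, so $\pi(u)=e$ and $\pi(H)=\pi(S)$. Put $\xi_\ell=u(\xi_{\ell-1})$. Property 1 follows from (2).

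Let $Y$ be the compact set of states in $Z$ that agree with $\xi_{\ell-1}$ on the layers below $\ell$. By (T) and property 2, $S$ maps $Y$ into itself.

Fix a unit $j$ of layer $\ell$, and let $Y_j$ be the projection of $Y$ onto that unit. By (T), each $p\in S$ induces a map $\rho(p):Y_j\to Y_j$. The map $\rho$ is a continuous homomorphism. So $\rho(S)$ is a compact semigroup, and $\rho(u)\rho(S)\rho(u)=\rho(H)$ is a group.

When the network reads a string $w$ from a state in $Y$, unit $j$ receives an input string $\bar w$. This string is the same for all states in $Y$, since their lower layers coincide. Thus, if $T_{w_i}\to p$, the maps $\varphi\mapsto\varphi\cdot\bar w_i$ converge to $\rho(p)$ on $Y_j$. Lemma 1 applies, and shows that $[H,H]$ fixes coordinate $j$ of $\xi_\ell$.

This holds for every unit of layer $\ell$, with the same $H$. Let $S_\ell$ consist of those $p\in S$ for which $p(\xi_\ell)$ agrees with $\xi_\ell$ on layers $1,\dots,\ell$. It is closed, it is a semigroup by (T), and it contains $[H,H]$. Therefore
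$$\pi(S_\ell)\supseteq[\pi(H),\pi(H)]\supseteq[G^{(\ell-1)},G^{(\ell-1)}]=G^{(\ell)}.$$
This completes the construction.

Every element of $S_L$ fixes $\xi_L$. By (2), every $g\in G^{(L)}$ fixes $q$. Since $q\in e(Q)$ was arbitrary, $g=g\circ e=e$. Hence $G^{(L)}$ is trivial. ∎

### Proof of Theorem 4

Sufficiency is Theorem 2. Necessity follows from Proposition 2 and Theorem 3. ∎

### Proof of Theorem 5

The lower bound follows from Proposition 2 and Theorem 3.

For the upper bound we use the classical Krasner–Kaloujnine coordinates. Let $A_i=G^{(i-1)}/G^{(i)}$, and choose coset representatives $s_i:A_i\to G^{(i-1)}$. Every $g\in G$ has a unique expression $g=s_\ell(a_\ell)\cdots s_1(a_1)$.

Fix $i$ and a letter $\sigma\in G$, and put $b=s_{i-1}(a_{i-1})\cdots s_1(a_1)$. Write $b\sigma=mb'$, where $m\in G^{(i-1)}$ and $b'$ is a product of the same form as $b$. The $i$-th coordinate of $g\sigma$ is then $a_i$ plus the class of $m$. This increment depends only on $\sigma$ and $a_1,\dots,a_{i-1}$.

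Each $A_i$ is a product of cyclic groups, so it consists of counters that can be implemented in parallel. The operations for $A_1$ depend only on the letter, so they are available at depth 2. Applying Lemma 3 to $A_1,\dots,A_\ell$ in turn gives depth $6\ell+2$. ∎

### Proof of Proposition 3

Let $\mu$ be the margin. Spikes and external inputs are bounded. So we can truncate the kernels in such a way that, for identical presynaptic histories, the current of a neuron with leak factor $\beta$ changes by less than $(1-\beta)\mu$.

We use induction on time, and on layers within a step, to show that all spikes are unchanged and all potentials change by less than $\mu$. Under the induction hypothesis, $z$ changes by less than $\beta\mu+(1-\beta)\mu=\mu$. So the firing decision is the same, and the reset does not increase the difference.

Finite kernels can be realised by chains of delay units. Hence a feedforward network of phase units implements the same function, and Theorem 3 applies. ∎

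## Proofs for the Remaining Sections

### Proof of Theorem 6

Number the states of the canonical automaton $1,\dots,K$, and divide time into frames of length $K$. Let $q_t$ be the state at time $t$. Before time 1, the state is the initial one and the letters are blanks that do nothing.

A first-layer relay neuron receives, with weight 2, the previous spike of a top neuron $N$. This is the only feedback synapse. Treating the relay's spike as an extra input bit, Lemma 2 makes available $t\bmod K$, the last $2K$ letters and the last $2K$ relay outputs.

We arrange that in frame $i$ the neuron $N$ spikes only at position $q_{iK}$. Assume this holds for frame $i-1$. Then at every time in frame $i$, the available data contain the outputs of $N$ and the letters of frame $i-1$. They determine $q_{(i-1)K}$, and hence $q_{iK}$. For $i=0$, no spike is recorded in the previous frame, and we use the initial state. By Lemma 2(a), $N$ can be given current 2 at position $q_{iK}$ and current 0 elsewhere.

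Finally, $q_{iK}$ and the letters of the current frame determine the output. ∎

### Proof of Theorem 7

We index the events by $t=1,2,\dots$.

The architectural restrictions cause no loss. A first-layer neuron with weight 2 from every channel spikes at every event, so it supplies a bias. Chains of relay neurons with weight 2 supply connections that skip layers. The proof of Lemma 2(a) works for any binary code of the letters. It also works for arbitrary leak factors, since its auxiliary neurons always have potential 0. Any available bit can be emitted by an output neuron whose current is twice that bit.

**Part (b).** For $\tau=\infty$, the leak factor is 1 for all timings. The claim follows from Theorem 2 with $\beta=1$, Proposition 2 and Theorem 3.

**Part (a), necessity.** The currents $v$ in a given network range over a finite set. Choose equally spaced events, so far apart that the leak factor $\beta>0$ is smaller than every nonzero $|v|$ and every nonzero $|1-v|$.

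After each update the potential lies in $[0,1]$. Let the neuron's *bit* $b$ be 1 if the potential is positive, and 0 otherwise. From $z=\max(0,\beta x+v)$ we obtain the following table.

| current | $v<0$ | $v=0$ | $0<v<1$ | $v=1$ | $v>1$ |
|---|---|---|---|---|---|
| spike | 0 | 0 | 0 | $b$ | 1 |
| next bit | 0 | $b$ | 1 | $1-b$ | 0 |

So, for this timing, the bits evolve as a cascade of two-state components. The cascade implements $F$, because the network represents $F$ for all timings. Hence $F$ is regular.

Fix a string $w$. A cycle of $w$ on the first $i$ components projects onto a cycle on the first $i-1$ components, with fibres of constant size one or two. By induction, all cycle lengths are powers of two.

The reachable part of the cascade maps homomorphically onto the canonical automaton. Given a cycle of $\delta_w$, iterate $w$ from a preimage of one of its states. This leads to a cycle of the cascade whose length is a multiple of the given length. So all cycles of $\delta_w$ have length a power of two.

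The order of an element of a group of $F$ is the least common multiple of its cycle lengths, so it is a power of two. By Cauchy's theorem, $F$ is dyadic.

**Part (a), sufficiency.** We use only nonnegative integer currents. For these, the table holds for every leak factor in $(0,1]$, and hence for every timing. By Theorem 1, it suffices to make available the previous state of a group component of order two and of a flip-flop, given that their operations are available. We may assume that both start in state 0.

*Group component.* Let $a_t\in\{0,1\}$ be available, and let $q_t=a_1+\dots+a_t \bmod 2$. Use three neurons with currents $1$, $a_t$ and $1-a_t$. The first emits $(t-1)\bmod2$. If $a_t=1$, the second emits $q_{t-1}$. If $a_t=0$, the third emits $(t-1-q_{t-1})\bmod2$. In either case $q_{t-1}$ is available, and so is $t\bmod2$.

*Flip-flop.* Let $q_t$ be its state, and let $m_t$ be the number of overwrites before event $t$, modulo 4. Two group components, one for the low bit and one driven by the carries, make $m_t$ available. Use four neurons $R_0,\dots,R_3$, with indices modulo 4. At event $t$, with $m=m_t$:

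- $R_m$ receives current 1;
- $R_{m+1}$ receives $(b+t)\bmod2$ if the flip-flop is overwritten with $b$, and 0 otherwise;
- the other two neurons receive current 2.

We claim that, before event $t$, the bit of $R_{m_t}$ is $(q_{t-1}+t-1)\bmod2$ and the bit of $R_{m_t+1}$ is 0. This holds for $t=1$. Without an overwrite, $R_m$ flips its bit and $R_{m+1}$ keeps bit 0. With an overwrite, $R_{m+1}$ takes the bit $(q_t+t)\bmod2$, $R_{m+2}$ is cleared, and $m$ increases by one. In both cases the claim is preserved.

Since $R_{m_t}$ receives current 1, it emits its bit. Together with $m_t$ and $t\bmod2$, this determines $q_{t-1}$. ∎
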